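# Shrinkage Estimation of Large Covariance Matrices: Every Trace-Continuous Loss, Only Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlinear shrinkage formulas of Ledoit and Wolf are optimal for losses that can be minimized one eigenvalue at a time. We remove this restriction. Suppose the data are a linear transformation of i.i.d. centered variables with finite variance, and the ratio of dimension to sample size has a limit in $(0,\infty)$. Suppose also that the population spectrum converges and stays in a known compact subinterval of $(0,\infty)$. We consider every loss, convex or not, that is uniformly continuous in the normalized traces of products of the population matrix and its estimator. For each one, a randomized estimator almost surely attains the limiting loss of the oracle that knows the population matrix and picks the best shrunk eigenvalues in that interval. The class contains the geodesic, Bures–Wasserstein and normalized Schatten losses, but not the operator norm. The main step shows that, up to $o(1)$, the loss of every shrinkage rule, however irregular, is the same as for normal data. The data need not have a density.

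KEY WORDS: Free probability, large-dimensional asymptotics, nonlinear shrinkage, universality.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

Stein (1986) proposed to estimate a covariance matrix by keeping the sample eigenvectors and changing the sample eigenvalues. The best change depends on the loss function, so it matters which losses can be handled.

Ledoit and Wolf (2019, Theorems 4.5, 4.6 and 5.1) handle two infinite families. Their estimators minimize the limiting loss among rules that converge to a smooth function of the sample eigenvalue. They assume twelve moments and a limiting ratio of dimension to sample size different from one. For each of their losses, the optimal $i$th eigenvalue is computed from quadratic forms in the $i$th sample eigenvector, whose average behavior is known from Ledoit and Péché (2011). The geodesic distance between positive definite matrices and the Wasserstein distance between normal distributions lack this structure. Ledoit and Wolf work with substitutes for both.

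Three other lines of work are close to ours. Ding et al. (2024) and Lin and Pan (2024) obtain the limits of the individual quadratic forms, assuming all moments and a regular spectrum. This sharpens the theory for the same kind of loss. Donoho et al. (2018) treat 26 losses, but for normal data with all except finitely many population eigenvalues equal. Tiomoko et al. (2019), followed by Bouchard et al. (2024), optimize a criterion built from an estimate of the geodesic loss. As the former point out, their estimate is justified only for candidate matrices that are independent of the data.

This paper strengthens the theorems of Ledoit and Wolf in three ways.

1. The loss can be any trace-continuous function (Definition 2.2). It need not separate across eigenvalues or be convex.
2. The benchmark is the finite-sample oracle. Within fixed bounds, its eigenvalues can depend arbitrarily on the data and on the population matrix.
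3. Finite variance suffices, the limiting ratio can equal one, and the limiting population spectrum can have any shape within those bounds.

Our estimator uses the bounds. For their two families and the two distances above, it does not need them if a moment of order greater than two is finite.

The difficulty is that oracle eigenvalues may oscillate from one index to the next. For a general loss, averaged eigenvector formulas do not determine the effect of such oscillations. We show that all matrices commuting with the sample covariance matrix, and scalar on its null space, are asymptotically free from the population matrix, conditionally on the sample eigenvalue. This is freeness with amalgamation in the sense of Voiculescu (1995).

Houdayer and Ioana (2024) proved freeness of approximate commutants in free products, and Jekel and Kunnawalkam Elayavalli (2024) proved it for independent Haar unitaries. We borrow their ultraproduct formulation. Our data have no rotational invariance, so the proof is different. It summarizes the oscillating matrices by very noisy copies, in the spirit of the subsampling argument of Katz and Trevisan (2000), and then applies the coupling of Marton (1996). Simulating from an estimated spectrum, as our estimator does, is the idea behind the spectral bootstrap of Lopes et al. (2019).

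Section 2 works in finite samples. Section 3 sets up the asymptotics and states the limit theorem. Section 4 gives the optimality results, and Section 5 concludes. The proofs are in the appendices.

## 2 Analysis in Finite Samples

### 2.1 Setup

The $n\times p$ matrix $Y$ has i.i.d. centered rows with covariance matrix $\Sigma$. The eigenvalues $\tau_1\le\dots\le\tau_p$ of $\Sigma$ lie in a fixed interval $[\underline h,\overline h]\subset(0,\infty)$. The sample covariance matrix $S:=Y'Y/n$ has eigenvalues $\lambda_1\le\dots\le\lambda_p$, and $U=(u_1,\dots,u_p)$ is any corresponding orthonormal eigenbasis.

We write $\operatorname{tr}:=\mathsf{Tr}/p$ and $\|M\|_r:=(\operatorname{tr}|M|^r)^{1/r}$. The operator norm is $\|M\|$, and the unnormalized Frobenius norm is $\|M\|_{\rm F}$.

**Definition 2.1.** Let $\mathcal D$ be the set of matrices $\mathsf{Diag}(d_1,\dots,d_p)$ with all $d_i\in[\underline h,\overline h]$ and, if $p>n$, with $d_1=\dots=d_{p-n}$. A *finite-sample optimal* (FSOPT) estimator for a loss $\mathcal L$ is a matrix $\widetilde S=UDU'$ that minimizes $\mathcal L(\Sigma,UDU')$ over $D\in\mathcal D$.

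The constraint for $p>n$ is the usual one. It reflects the fact that the basis of the null space of $S$ is arbitrary.

### 2.2 Loss Functions Solved So Far

For an invertible smooth function $\gamma$, the Generalized Frobenius loss is $\|\gamma(\Sigma)-\gamma(\widetilde S)\|_2^2$. For positive $\gamma$, the Generalized Kullback–Leibler loss is
$$\tfrac12\operatorname{tr}\big[\gamma(\widetilde S)^{-1}\gamma(\Sigma)+\log\gamma(\widetilde S)-\log\gamma(\Sigma)-\mathbb I\big].$$
Ledoit and Wolf (2019) show that both are minimized by $d_i=\gamma^{-1}(u_i'\gamma(\Sigma)u_i)$, with the quadratic forms averaged over the null space when $p>n$. These values lie in $[\tau_1,\tau_p]$.

### 2.3 Trace-Continuous Loss Functions

A *word* $w(A,B)$ is a finite product of copies of $A$ and $B$, such as $ABA^2B$.

**Definition 2.2.** Let $\mathcal L$ be defined, in every dimension, on pairs of symmetric matrices with spectra in $[\underline h,\overline h]$. It is *trace-continuous* if for every $\varepsilon>0$ there are finitely many words and a $\delta>0$ with the following property. If two pairs, of any dimensions, have values of $\operatorname{tr}w$ within $\delta$ for these words, then their losses are within $\varepsilon$.

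Form matrices from $\Sigma$ and $\widetilde S$ by sums, products and continuous functions of symmetric matrices. By the Weierstrass theorem, any continuous function of finitely many of their normalized traces is trace-continuous. This covers all the losses of Ledoit and Wolf (2019), as well as those in Table 2.1.

| Name | Loss function |
|---|---|
| Geodesic | $\operatorname{tr}\log^2(\widetilde S^{-1/2}\Sigma\widetilde S^{-1/2})$ |
| Bures–Wasserstein | $\operatorname{tr}[\Sigma+\widetilde S-2(\widetilde S^{1/2}\Sigma\widetilde S^{1/2})^{1/2}]$ |
| Schatten, $0<r<\infty$ | $\operatorname{tr}\lvert\Sigma-\widetilde S\rvert^r$ |
| Capped Frobenius | $\operatorname{tr}\min\{(\Sigma-\widetilde S)^2,1\}$ |

Table 2.1: Further trace-continuous losses. The last two need not be convex.

The Bures–Wasserstein loss is the normalized squared Fréchet distance of Dowson and Landau (1982). The "Fréchet loss" of Ledoit and Wolf is $\|\Sigma^{1/2}-\widetilde S^{1/2}\|_2^2$, which agrees with it only when the two matrices commute.

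Let $\mathsf P$ be the orthogonal projection onto the linear span of $\mathcal D$. It keeps the diagonal of a matrix and, if $p>n$, averages the first $p-n$ entries.

**Proposition 2.1.** *Let $A:=U'\Sigma U$. The geodesic loss is strictly convex in $\log D$, and the Bures–Wasserstein loss is strictly convex in $D$. Among positive definite $D=\mathsf PD$, their respective minimizers are the unique solutions of*
$$\mathsf P\log(D^{-1/2}AD^{-1/2})=0\qquad\text{and}\qquad \mathsf P\,(D^{1/2}AD^{1/2})^{1/2}=D. \tag{2.1}$$
*Both have all their diagonal entries in $[\tau_1,\tau_p]$.*

### 2.4 Preview of the General Result

The equations in (2.1) couple all the $d_i$ and involve the whole unobservable matrix $A$. Nevertheless, the following procedure works for every trace-continuous loss. Estimate the population eigenvalues. Simulate one normal sample with those eigenvalues, and compute its FSOPT eigenvalues, which is possible because its covariance matrix is known. Then attach these eigenvalues, index by index, to the actual sample eigenvectors.

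## 3 Large-Dimensional Asymptotics

### 3.1 Assumptions

We mostly suppress the index $n$.

**Assumption 1 (Dimension).** $p/n\to c\in(0,\infty)$.

**Assumption 2 (Population).** $\Sigma$ is nonrandom, its eigenvalues lie in $[\underline h,\overline h]$, and their empirical distribution converges weakly to a law $H$.

**Assumption 3 (Data).** $Y=X\Sigma^{1/2}$, where the entries of $X$ are i.i.d. from a fixed real distribution with mean zero and variance one.

We use the following facts from Silverstein (1995) and Silverstein and Choi (1995). The empirical distribution of the $\lambda_i$ converges almost surely to a compactly supported law $F=F_{c,H}$. This law has mass $(1-1/c)^+$ at zero and a continuous density $F'$ on $(0,\infty)$. The Stieltjes transform $\underline m$ of $(1-c)\delta_0+cF$ extends continuously from the upper half-plane to $(0,\infty)$, where its imaginary part is $\pi cF'$. Finally, $\zeta:=-1/\underline m(z)$ satisfies
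$$z=\zeta+c\int\frac{s\zeta}{\zeta-s}\,dH(s). \tag{3.1}$$

### 3.2 Estimating the Population Eigenvalues

Call $\widehat{\boldsymbol\tau}$ *consistent* if its empirical distribution converges weakly to $H$ almost surely. Under the assumptions of Ledoit and Wolf (2019, Theorem 3.1), their QuEST estimator is consistent, and it can be clipped to $[\underline h,\overline h]$. To cover our weaker assumptions, we use a minimum-distance estimator in the tradition of El Karoui (2008).

Put $T:=(\mathbb I+S)^{-1}$. Let $\mu_k(\mathbf t)$ be the expectation of $\operatorname{tr}T^k$ for a normal sample of size $n$ with covariance matrix $\mathsf{Diag}(\mathbf t)$. Define
$$\operatorname{dist}(\mathbf t):=\sum_{k\ge1}\frac{|\operatorname{tr}T^k-\mu_k(\mathbf t)|}{k!}.$$

**Proposition 3.1.** *Suppose Assumptions 1–3 hold.*

*(a) A minimizer of $\operatorname{dist}$ over $[\underline h,\overline h]^p$ is consistent.*

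*(b) If $\mathbb E|X_{11}|^{2+\epsilon}<\infty$ for some $\epsilon>0$, then a minimizer of $\operatorname{dist}(\mathbf t)+\max_j(t_j+1/t_j)/\log n$ over $(0,\infty)^p$ is consistent. Almost surely, its entries eventually lie in a nonrandom compact subinterval of $(0,\infty)$.*

### 3.3 The Limit of an Arbitrary Shrinkage Rule

**Theorem 3.1.** *Under Assumptions 1–3, the following holds with probability one. Let $D_n\in\mathcal D$ be any sequence such that, along a subsequence, the empirical distribution of the pairs $(\lambda_i,d_i)$ converges weakly to a law $\nu$. Then, along that subsequence and for every word $w$, the quantity*
$$\operatorname{tr}w(\Sigma,UD_nU')$$
*converges to a number that depends only on $w$, $c$, $H$ and $\nu$.*

The exceptional null set does not depend on $D_n$, so $D_n$ may be chosen after seeing both $\Sigma$ and $Y$. A limiting shrinkage function corresponds to the special case where $\nu$ is carried by a graph.

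## 4 Asymptotically Optimal Shrinkage Estimators

### 4.1 The General Result

Let $\widehat{\boldsymbol\tau}\in[\underline h,\overline h]^p$ be consistent, and put $\Sigma^\sharp:=\mathsf{Diag}(\widehat{\boldsymbol\tau})$. Draw an $n\times p$ standard normal matrix $X^\sharp$ independently of the data. Let $U^\sharp$ be the ordered sample eigenbasis of the data set $X^\sharp(\Sigma^\sharp)^{1/2}$. Define
$$\widehat D\in\operatorname*{argmin}_{D\in\mathcal D}\mathcal L(\Sigma^\sharp,U^\sharp DU^{\sharp\prime}),\qquad \widehat S:=U\widehat DU'. \tag{4.1}$$

**Theorem 4.1.** *Under Assumptions 1–3, the following holds with probability one for all trace-continuous losses $\mathcal L$ simultaneously.*

*(a) The simulated loss is uniformly accurate:*
$$\sup_{D\in\mathcal D}\big|\mathcal L(\Sigma,UDU')-\mathcal L(\Sigma^\sharp,U^\sharp DU^{\sharp\prime})\big|\to0.$$

*(b) The estimator (4.1) attains the FSOPT loss:*
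$$\mathcal L(\Sigma,\widehat S)-\min_{D\in\mathcal D}\mathcal L(\Sigma,UDU')\to0.$$

*(c) Both terms in (b) converge to a nonrandom limit that depends only on $\mathcal L$, $c$ and $H$.*

The cases $c<1$, $c=1$ and $c>1$ need no separate treatment. By (a), the minimum value in (4.1) consistently estimates the loss incurred, and it is enough to minimize up to an error $o(1)$.

### 4.2 Specific Loss Functions

**Corollary 4.1.** *Suppose in addition that $\mathbb E|X_{11}|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Let $\mathcal L$ be a Generalized Frobenius, Generalized Kullback–Leibler, geodesic or Bures–Wasserstein loss. Take $\widehat{\boldsymbol\tau}$ from Proposition 3.1(b), and replace $\mathcal D$ by the set of all positive definite $D=\mathsf PD$. Then Theorem 4.1(b) and (c) still hold, and the estimator does not use $\underline h$ or $\overline h$.*

The next result shows that optimizing a substitute loss can have a cost that does not vanish.

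**Proposition 4.1.** *Suppose Assumptions 1–3 hold, $c\le1$, and $H$ is not a point mass. With probability one, every sequence $D_n\in\mathcal D$ whose excess over the FSOPT loss tends to zero for $\|\Sigma^{1/2}-\widetilde S^{1/2}\|_2^2$ has an excess Bures–Wasserstein loss with strictly positive lower limit.*

## 5 Conclusion

In the linear model with i.i.d. entries of finite variance, proportional dimension, and a convergent population spectrum bounded away from zero and infinity, we have

- determined the limiting trace-continuous loss of every shrinkage rule in $\mathcal D$ from the joint distribution of its sample and shrunk eigenvalues;
- shown that one simulated normal sample attains the FSOPT loss asymptotically, given bounds on the spectrum;
- obtained optimal estimators for the geodesic and Bures–Wasserstein losses from convex programs.

We give no convergence rate and report no numerical study. Losses that can be driven by a vanishing fraction of directions, such as the operator norm, are not covered. For a nonconvex loss, the minimization in (4.1) may be computationally hard.

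## A Proof of Proposition 2.1

The geodesic distance is invariant under congruence and dominates the distance between logarithms (Bhatia, 2007, Theorem 6.1.4). Hence, for positive diagonal $D$ and $D_1$,
$$\mathcal L(A,D_1)\ge\big\|\log(D^{-1/2}AD^{-1/2})-(\log D_1-\log D)\big\|_2^2,$$
with equality at $D_1=D$. So the geodesic loss is strictly convex in $\log D$, with gradient $-2\mathsf P\log(D^{-1/2}AD^{-1/2})$.

The Bures–Wasserstein loss equals $\operatorname{tr}[A+D-2(A^{1/2}DA^{1/2})^{1/2}]$. It is strictly convex because the trace of the square root is strictly concave. Its gradient is $\mathbb I-D^{-1}\mathsf P(D^{1/2}AD^{1/2})^{1/2}$.

Minimize either loss with entries restricted to $[\tau_1,\tau_p]$. The logarithm and the square root are operator monotone, and $\tau_1\mathbb I\le A\le\tau_p\mathbb I$. Therefore the $i$th entry of the gradient is nonnegative if $d_i=\tau_p$ and nonpositive if $d_i=\tau_1$. Optimality gives the opposite inequalities. The gradient thus vanishes, which is (2.1), and strict convexity finishes the proof. ∎

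## B Averaged Limits and the Proof of Proposition 3.1

For a row $x'$ of $X$,
$$\delta_n:=\sup_{\|M\|\le1}\mathbb E|x'Mx-\mathsf{Tr}M|/n\to0. \tag{B.1}$$
Indeed, the off-diagonal part of the quadratic form has second moment at most $2p$. By truncation at any level $R$, the centered diagonal part has absolute mean at most $R\sqrt p+2p\,\mathbb E[X_{11}^2;|X_{11}|>R]$. With $2+\epsilon$ moments, this makes $\delta_n$ polynomially small.

We also use the following consequence of McDiarmid's (1989) inequality and the Borel–Cantelli lemma. A function of $X$ that changes by $O(1/n)$ when one row is replaced is almost surely within $O(n^{-1/3})$ of its mean. Replacing a row changes $T$ by a matrix of rank at most two and norm at most one.

**Lemma B.1.** *For every word $w$, $\operatorname{tr}w(\Sigma,T)$ converges almost surely to a constant that depends only on $w$, $c$ and $H$.*

**Proof.** By bounded differences, it suffices to treat the expectation. For normal data, $W:=X'X/n$ and $\Sigma^{1/2}$ are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006), and $\|W\|$ is bounded with exponentially small tails. Approximating $T$ by polynomials in $S$ gives the claim in this case.

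In general, replace the rows by normal rows one at a time. Let $y'$ be the current row of $Y$, and let $T_y$ be $T$ with that row omitted. Then
$$T=T_y-\frac{T_yyy'T_y/n}{1+y'T_yy/n}.$$
If $w$ has length $k$, then $\mathsf{Tr}\,w(\Sigma,T)-\mathsf{Tr}\,w(\Sigma,T_y)$ is a sum of at most $2^k$ signed products of ratios
$$\frac{y'T_yNT_yy/n}{1+y'T_yy/n},$$
where $N$ is a word in $\Sigma$ and $T_y$. Each ratio is bounded by $\|N\|$, because $T_y^2\le T_y$. Replacing all quadratic forms by their conditional means costs at most $C^k\delta_n$ in expectation, and the result does not depend on the distribution of the row. Summing over the rows, $\mathbb E\operatorname{tr}w$ differs from its normal counterpart by at most $2(n/p)C^k\delta_n$. ∎

**Proof of Proposition 3.1.** The last bound and bounded differences give $\mathbb E|\operatorname{tr}T^k-\mu_k(\boldsymbol\tau)|\le C^k(\delta_n+n^{-1/2})$. Since $\operatorname{dist}(\boldsymbol\tau)$ also has differences $O(1/n)$, it is almost surely $O(\delta_n+n^{-1/3})$.

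Comparing the minimizer with $\boldsymbol\tau$ gives $\operatorname{dist}(\widehat{\boldsymbol\tau})\to0$ in both cases. In case (b) it also gives $\max_j(\widehat\tau_j+1/\widehat\tau_j)\le\overline h+1/\underline h+o(1)$.

Let $\widetilde H$ be a subsequential limit of the empirical distribution of $\widehat{\boldsymbol\tau}$. Then $F_{c,\widetilde H}$ and $F_{c,H}$ give the same integral to every $(1+x)^{-k}$, so they are equal. By (3.1), the measures $s\,d\widetilde H(s)$ and $s\,dH(s)$ have the same Stieltjes transform on an open set. Hence $\widetilde H=H$. ∎

## C Proof of Theorem 3.1

### C.1 Reduction to Alternating Products

From now on matrices may be complex, and $*$ denotes the adjoint. A *polynomial* is a noncommutative polynomial in $\Sigma$ and $T$. We write it as $a(S)$ when its dependence on $S$ matters.

Fix an outcome for which Lemma B.1 holds, and a free ultrafilter $\mathcal U$ on the integers. Let $\mathcal Q$ be the algebra of norm-bounded sequences of $p\times p$ matrices, modulo those with $\lim_{\mathcal U}\|M_n\|_2=0$. It is a von Neumann algebra with trace $\langle M\rangle:=\lim_{\mathcal U}\operatorname{tr}M_n$ (Sinclair and Smith, 2008, Appendix A).

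Let $\mathcal N$ be the von Neumann subalgebra generated by $\Sigma$ and $T$. By Lemma B.1, this algebra, with its trace and generators, depends only on $c$ and $H$. Let $\mathcal A\cong L^\infty(F)$ be the subalgebra generated by $T$, viewed as the functions of the sample eigenvalue. Let $\mathcal E$ be the trace-preserving conditional expectation onto $\mathcal A$. The open set $\mathcal O:=\{x>0:F'(x)>0\}$ carries all of $F$ except its atom at zero.

Call $a\in\mathcal N$ *centered* if $\mathcal Ea=0$. Call $B\in\mathcal Q$ *rough* if it commutes with $T$, $\mathcal EB=0$, and $B=1_{\mathcal O}B$.

**Proposition C.1.** *Let $k\ge1$. Almost surely, for every $\mathcal U$, all centered $a_1,\dots,a_k$ and all rough $B_1,\dots,B_k$,*
$$\langle a_1B_1\cdots a_kB_k\rangle=0.$$

**Proof of Theorem 3.1 from Proposition C.1.** Take $\mathcal U$ containing the subsequence. Then $T$ and $UD_nU'$ generate an algebra $\mathcal C\cong L^\infty(\nu)$. The projection onto the first $(p-n)^+$ sample eigenvectors is dominated by $1_{\{0\}}\in\mathcal A$ and has the same trace, so the two are equal. Every $C\in\mathcal C$ is scalar on this projection. Hence $C-\mathcal EC$ is rough.

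Consider $\langle a_1C_1\cdots a_kC_k\rangle$ with $a_i\in\mathcal N$ and $C_i\in\mathcal C$. Split each factor into its conditional expectation and a remainder. The term made only of remainders vanishes by Proposition C.1. Every other term has a factor in $\mathcal A$. If $k\ge2$, merging that factor with its two cyclic neighbors lowers $k$. If $k=1$, the term is a trace within $\mathcal N$ or within $\mathcal C$. By induction, the trace of each word is determined by $c$, $H$ and $\nu$. It is the same for every such $\mathcal U$, so the limit along the subsequence exists. ∎

The proof of Proposition C.1 has two parts. Sections C.2 and C.3 show that a matrix which is nearly independent of the last few rows of the data cannot correlate with a rough element. Section C.4 shows that the relevant part of $a_1B_1\cdots B_{k-1}a_k$ is close to such a matrix.

### C.2 Matrices That Do Not Depend on the Last Rows

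For $t\in(0,1]$, let $\Xi$ consist of the last $m:=\lfloor tn\rfloor$ rows of $X$, and let $X_0$ consist of the others. Put $S_0:=S-\Sigma^{1/2}\Xi'\Xi\Sigma^{1/2}/n$. Then
$$\operatorname{rank}(S-S_0)\le tn,\qquad \mathbb E\|S-S_0\|_1\le\overline ht,\qquad \|a(S)-a(S_0)\|_2\le C_a\sqrt t \tag{C.1}$$
for every polynomial $a$. The third bound follows from the first.

**Lemma C.1.** *Let $\mathcal K\subset\mathcal O$ be compact. There is a constant $C$ such that the following holds for all $t,\eta\in(0,1]$ and distinct $x,x'\in\mathcal K$. Put $R_x:=\operatorname{Im}(S-x-i\eta)^{-1}$. Suppose $\|M\|\le1$ and $(X_0,M)$ is independent of $\Xi$. Then*
$$\limsup_n\mathbb E\operatorname{tr}(M^*R_xMR_{x'})\le C/t+C/|x-x'|. \tag{C.2}$$
*Moreover, there are scalars $\theta_x$ with $|\theta_x|\le1$, measurable in $(x,X_0,M)$, such that*
$$\limsup_n\mathbb E\operatorname{tr}\big[(M-\theta_x)^*R_x(M-\theta_x)R_x\big]\le C/t. \tag{C.3}$$

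**Proof.** We use the leave-one-out method of Silverstein (1995). Write $\simeq$ when a difference tends to zero in $L^1$. For nonreal $z$, put
$$G:=(S-z)^{-1},\qquad\alpha:=-z\underline m(z),\qquad\Gamma:=(S_0+t\alpha\Sigma-z)^{-1}.$$
The imaginary parts of $\alpha$ and $z$ have opposite signs, so $\|\Gamma\|\le1/|\operatorname{Im}z|$.

For a row $y'$ of $Y$, let $G_y$ omit that row, and put $\alpha_y:=(1+y'G_yy/n)^{-1}$. Then $|\alpha_y|\le|z/\operatorname{Im}z|$ and
$$y'G=\alpha_yy'G_y,\qquad G=G_y-\alpha_yG_yyy'G_y/n. \tag{C.4}$$
By (B.1), $\alpha_y\simeq(1+\mathsf{Tr}(\Sigma G)/n)^{-1}$ for every row. The average of the $\alpha_y$ is $-zn^{-1}\mathsf{Tr}(YY'/n-z)^{-1}$, which tends to $\alpha$. Hence $\alpha_y\simeq\alpha$.

With the sum running over the last $m$ rows,
$$G=\Gamma+\Gamma\Big(t\alpha\Sigma-\frac1n\sum yy'\Big)G. \tag{C.5}$$
Let $M_1,M_2$ be bounded matrices that, jointly with $X_0$, are independent of $\Xi$. Substituting (C.5) and applying (C.4) and (B.1) gives $\operatorname{tr}M_1G\simeq\operatorname{tr}M_1\Gamma$.

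Now use subscripts for two points $z_1,z_2$. By (C.4) and (B.1),
$$\frac1p\,y'G_1M_2G_2M_1\Gamma_1y\simeq\alpha_1\operatorname{tr}(\Sigma G_1M_2G_2M_1\Gamma_1)-c\alpha_1\alpha_2\operatorname{tr}(\Sigma G_1M_2G_2)\operatorname{tr}(\Sigma G_2M_1\Gamma_1).$$
The convergence is in $L^1$ because the left side is bounded by a multiple of $y'y/p$, which is uniformly integrable. When (C.5) is substituted for $G_1$, the first term on the right cancels the contribution of $t\alpha_1\Sigma$. We obtain
$$\operatorname{tr}(M_1G_1M_2G_2)\simeq\operatorname{tr}(M_1\Gamma_1M_2\Gamma_2)+tc\alpha_1\alpha_2\operatorname{tr}(M_1\Gamma_1\Sigma\Gamma_2)\operatorname{tr}(M_2G_2\Sigma G_1). \tag{C.6}$$

Put $q:=c\alpha_1\alpha_2\operatorname{tr}(\Sigma G_1\Sigma G_2)$. For $t=1$ we have $\Gamma=\alpha^{-1}(\Sigma-\zeta)^{-1}$, so (C.6) gives
$$q\simeq u(1+q),\qquad u:=c\int\frac{s^2\,dH(s)}{(s-\zeta_1)(s-\zeta_2)}.$$
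Let $\zeta_{12}:=(\zeta_1-\zeta_2)/(z_1-z_2)$, read as a derivative if $z_1=z_2$. By (3.1), $1-u=1/\zeta_{12}$, so $1+q\simeq\zeta_{12}$. Applying (C.6) to its own last factor now gives, for every $t$,
$$\operatorname{tr}(M_1G_1M_2G_2)\simeq\operatorname{tr}(M_1\Gamma_1M_2\Gamma_2)+tc\alpha_1\alpha_2(1-t+t\zeta_{12})\operatorname{tr}(M_1\Gamma_1\Sigma\Gamma_2)\operatorname{tr}(M_2\Gamma_2\Sigma\Gamma_1). \tag{C.7}$$

On $\mathcal K+i[0,1]$, the functions $\underline m$, $\alpha$ and $\zeta$ are bounded, and $-\operatorname{Im}\alpha$ and $\operatorname{Im}\zeta$ are bounded away from zero. For $z=x+i\eta$ we have $\operatorname{Im}\Gamma=\Gamma(\eta-t\operatorname{Im}\alpha\,\Sigma)\Gamma^*$. Together with $\operatorname{tr}\Gamma\simeq\operatorname{tr}G$, this yields $\|\Gamma\|_2^2\le C/t$ with probability tending to one. So the right side of (C.7) is asymptotically at most $C(1/t+|\zeta_{12}|)\|M_1\|\|M_2\|$ in modulus. Taking $z_1=x\pm i\eta$ and $z_2=x'\pm i\eta$ proves (C.2).

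For (C.3), let $z=x+i\eta$ and put
$$\theta_x:=\frac{\operatorname{tr}(M\Gamma^*\Sigma\Gamma)}{\operatorname{tr}(\Gamma^*\Sigma\Gamma)},\qquad N:=M-\theta_x.$$
Then
$$\operatorname{tr}(N^*R_xNR_x)=\tfrac12\operatorname{Re}\big[\operatorname{tr}(N^*GNG^*)-\operatorname{tr}(N^*GNG)\big].$$
For the first trace, the last factor in (C.7) vanishes by the choice of $\theta_x$. For the second, it remains to bound $\zeta_{12}$ at $z_1=z_2=z$. The imaginary part of (3.1) gives $c\int s^2|s-\zeta|^{-2}dH\le1$. Therefore
$$\operatorname{Re}(1-u)\ge2c(\operatorname{Im}\zeta)^2\int s^2|s-\zeta|^{-4}dH(s),$$
which is bounded away from zero. ∎

### C.3 Such Matrices Do Not Correlate with Rough Elements

Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in $\mathcal O$. Fix a finite union of compact intervals $\mathcal K\subset\mathcal O$ whose interior contains that support. Constants may depend on $\chi$ and $\mathcal K$, but not on $t$.

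A *$\chi$-sequence* is a sequence of matrices $B$, measurable in $X$, with $\|B\|\le1$ and, almost surely,
$$\|BT-TB\|_2\to0,\qquad\|(1-\chi(S))B\|_2\to0,\qquad\operatorname{tr}(BT^r)\to0\quad(r=0,1,\dots).$$
It defines a rough element for every $\mathcal U$. By polynomial approximation and tightness of the sample spectrum, $\|e^{isS}B-Be^{isS}\|_2\to0$ for every $s$. Likewise $\operatorname{tr}(f(S)B)\to0$, uniformly over any bounded equi-Lipschitz family of functions $f$.

For Hermitian $H_1,H_2$, let $B_{ij}$ be the entry of $B$ between the $i$th eigenvector of $H_1$ and the $j$th eigenvector of $H_2$. Let $\Delta_{ij}$ be the difference of the two eigenvalues. For $r>0$, define
$$\rho_r(B;H_1,H_2):=\frac1p\sum_{i,j}|B_{ij}|^2\frac{\Delta_{ij}^2}{\Delta_{ij}^2+r^2}=\frac r2\int_0^\infty e^{-rs}\|e^{isH_1}B-Be^{isH_2}\|_2^2\,ds.$$
Duhamel's formula gives $\|e^{isH_1}-e^{isS}\|_2^2\le2s\|H_1-S\|_1$, and similarly for $H_2$. Hence, if $B$ is a $\chi$-sequence or the identity,
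$$\limsup_n\mathbb E\rho_r(B;H_1,H_2)\le\frac2r\limsup_n\mathbb E\big(\|H_1-S\|_1+\|H_2-S\|_1\big). \tag{C.8}$$

**Lemma C.2.** *Let $B$ be a $\chi$-sequence and let $\|M\|\le1$. Let $\Xi_1$ have the law of $\Xi$ and be independent of $(X_0,M)$. Let $S_1$ be $S$ with $\Xi$ replaced by $\Xi_1$. If $\limsup_n\mathbb E\|S_1-S\|_1\le\omega t$ for some $\omega\in(0,1]$, then*
$$\limsup_n\mathbb E|\operatorname{tr}(MB)|\le C\omega^{1/8}.$$

**Proof.** Apply Lemma C.1 to $S_1$ with $\eta:=\sqrt\omega\,t$, and put $Q_x(M,B):=(2\eta/\pi)\operatorname{tr}(MR_xBR_x)$. In the eigenbasis of $S_1$,
$$\int_{\mathbb R}Q_x(M,B)\,dx=\frac1p\sum_{i,j}M_{ji}B_{ij}\frac{4\eta^2}{\Delta_{ij}^2+4\eta^2}.$$
In particular, $\int Q_x(M^*,M)\,dx\le1$, and the same holds for $B$. Also $|Q_x(M,B)|^2\le Q_x(M^*,M)Q_x(B^*,B)$.

Below, $O(\cdot)$ bounds the upper limit of the expected modulus. By (C.8), the displayed integral differs from $\operatorname{tr}(MB)$ by $O(\omega^{1/4})$. If $f$ is a possibly random function with $|f|\le1$ and Lipschitz constant at most $2/\eta$, then (C.8) also gives
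$$\|f(S_1)-f(S)\|_2\le\big(8\rho_\eta(\mathbb I;S_1,S)\big)^{1/2}=O(\omega^{1/4}). \tag{C.9}$$
We split the integral into three parts.

First, $\int_{\mathcal K}Q_x(M-\theta_x,B)\,dx=O(\sqrt{\eta/t})=O(\omega^{1/4})$, by (C.3), Fatou's lemma and the Cauchy–Schwarz inequality.

Second, $\int_{\mathcal K}\theta_xQ_x(\mathbb I,B)\,dx=\operatorname{tr}(f(S_1)B)$, where
$$f(\lambda):=\frac2\pi\int_{\mathcal K}\frac{\theta_x\eta^3\,dx}{((\lambda-x)^2+\eta^2)^2}.$$
This function satisfies the conditions for (C.9), and $\operatorname{tr}(f(S)B)\to0$. So this part is $O(\omega^{1/4})$.

Third, $R_x\le1/\eta$ gives $\int_{\mathcal K^c}Q_x(B^*,B)\,dx\le2\operatorname{tr}(B^*g(S_1)B)$, where $g$ is the Poisson integral of $1_{\mathcal K^c}$ at height $\eta$. The function $g$ satisfies the conditions for (C.9) and is at most $C\eta$ on the support of $\chi$. Hence $\int_{\mathcal K^c}Q_x(M,B)\,dx=O(\omega^{1/8})$. ∎

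### C.4 Proof of Proposition C.1

We use induction on $k$, so assume the proposition for all smaller values. Call a polynomial *contractive* if its norm is at most one for every $\Sigma$ with spectrum in $[\underline h,\overline h]$ and every $S\ge0$.

**Claim.** *For every $\chi$ and $\varepsilon>0$ there is a $\beta>0$ such that*
$$\limsup_n\mathbb E|\operatorname{tr}(a_1B_1\cdots a_kB_k)|\le\varepsilon$$
*for all $\chi$-sequences $B_i$ and all contractive polynomials $a_i$ with $\|\mathcal Ea_i\|_2\le\beta$.*

**Step 1: The Claim implies the proposition.** For polynomials as in the Claim and an integer $L$, let $V_{n,L}\in[0,1]$ be the maximum, over all matrices with $\|B_i\|\le1$, of
$$|\operatorname{tr}(a_1B_1\cdots a_kB_k)|-L\sum_i\Big(\|B_iT-TB_i\|_1+\|(1-\chi(S))B_i\|_1+\sum_{r=0}^L|\operatorname{tr}B_iT^r|\Big).$$
Then $\inf_L\limsup_n\mathbb EV_{n,L}\le\varepsilon$. Otherwise, choose $n_L\uparrow\infty$ with $\inf_L\mathbb EV_{n_L,L}>\varepsilon$. Take measurable maximizers at $n=n_L$, and zero matrices at other $n$. The sum multiplying $L$ is at most $1/L$ at a maximizer. These matrices are therefore $\chi$-sequences, and they contradict the Claim.

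Replacing a row changes $V_{n,L}$ by $O(1/n)$. For the term involving $\chi$, write $\chi(S)=f(T)$ with $f$ smooth and compactly supported. Fourier inversion and Duhamel's formula show that $T\mapsto f(T)$ is Lipschitz for $\|\cdot\|_1$. Thus $V_{n,L}-\mathbb EV_{n,L}\to0$ almost surely. It follows that, almost surely,
$$|\langle a_1B_1\cdots a_kB_k\rangle|\le\varepsilon$$
for every $\mathcal U$ and all rough contractions satisfying $B_i=\chi B_i$.

It remains to approximate in $\|\cdot\|_2$. A rough element $B$ is the limit of the rough elements $1_JB$ as compact sets $J$ exhaust $\mathcal O$, and $\chi$ can be chosen equal to one on $J$. A contraction in $\mathcal N$ is a limit of contractive polynomials. To see this, take a polynomial approximation $a$ and project it onto the unit ball. The projection is $a\,h(a^*a)$ with $h(s)=\min(1,s^{-1/2})$. Now approximate $h$ uniformly by polynomials and rescale slightly.

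Since $\mathcal N$ is nonrandom and separable in $\|\cdot\|_2$, countably many choices of $\varepsilon$, $\chi$ and the $a_i$ suffice. This proves the proposition from the Claim.

The remaining steps prove the Claim. Steps 2 and 4 are needed only when $k\ge2$.

**Step 2: Short products are spread over the spectrum.** For $a\in\mathcal N$, let $\mu_a$ be the measure with $\mu_a(I\times J)=\|1_Ia1_J\|_2^2$. Define it in the same way for a finite matrix, using the spectral projections of $S$. In either case,
$$\|\mu_a-\mu_b\|_{\rm TV}\le\|a-b\|_2(\|a\|_2+\|b\|_2).$$

We show that $\mu_a$ is absolutely continuous on $\mathcal O^2$ when $a$ is centered. First let $a$ be any polynomial, and let $\mu^t$ be a subsequential weak limit of $\mathbb E\mu_{a(S_0)}$. By (C.2), the Poisson integrals of $\mu^t$ are locally bounded on $\mathcal O^2$ off the diagonal, uniformly in $\eta$. So $\mu^t$ is absolutely continuous there. By (C.1), $\mu^t\to\mu_a$ in total variation as $t\to0$. Hence $\mu_a$ is absolutely continuous on $\mathcal O^2$ off the diagonal, and by density this extends to all $a\in\mathcal N$.

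Now let $a$ be centered. Along refining partitions of $\mathcal O$ with mesh tending to zero, the sums $\sum_I1_Ia^*1_I$ are images of $a^*$ under decreasing orthogonal projections. They converge in $\|\cdot\|_2$ to a rough element $B$. The $\mu_a$-mass of the diagonal of $\mathcal O^2$ is $\langle aB\rangle$, which is zero by the case $k=1$. This proves absolute continuity.

Next let $x=a_1v$ with $v=B_1a_2\cdots B_{r-1}a_r$, where the $a_i$ are centered, the $B_i$ are rough, and $2(r-1)<k$. We take $v=1$ if $r=1$. Then
$$\langle b\,vgv^*\rangle=0\qquad\text{for all centered $b$ and all $g\in\mathcal A$.}$$
Indeed, write the innermost factor $a_rga_r^*$ as a centered element plus some $g_1\in\mathcal A$. The centered part contributes zero by the induction hypothesis. Then write $B_{r-1}g_1B_{r-1}^*$ as a rough element plus some $g_2\in\mathcal A$. The rough part again contributes zero. Continuing outward leaves $\langle bg'\rangle=0$ for some $g'\in\mathcal A$.

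Thus $\mathcal E(v^*bv)=0$ for centered $b$, and consequently $\mathcal E(x^*1_Ix)=\mathcal E\big(v^*\mathcal E(a_1^*1_Ia_1)v\big)$. For any finite family of intervals $I\subset\mathcal O$, positivity now gives
$$\int_{\mathcal O}\max_I\mathcal E(x^*1_Ix)\,dF\le\|v\|^2\int_{\mathcal O}\max_I\mathcal E(a_1^*1_Ia_1)\,dF. \tag{C.10}$$
Here we used $v=1_{\mathcal O}v$ when $r\ge2$. The integral on the right is nonrandom. Since $\mu_{a_1}$ has a density on $\mathcal O^2$, dominated convergence shows that it tends to zero with the maximal length of the intervals.

**Step 3: Spectral windows.** From now on, $a_i$ and $B_i$ are as in the Claim. For a nonnegative random variable $\xi$ depending on $n$ and $t$, put
$$[\xi]:=\limsup_{t\to0}\limsup_n\mathbb E\min(2,\xi).$$
For $K\ge1$, a *$K$-window* is an interval $I=[jKt,(j+1)Kt)$, with $j$ an integer, that is contained in $\mathcal K$. Put
$$P_I:=1_I(S_0),\qquad\Pi_KM:=\sum_IP_IMP_I,$$
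where the sum is over $K$-windows. The map $\Pi_K$ contracts both $\|\cdot\|$ and $\|\cdot\|_2$.

By the rank bound in (C.1) and the boundedness of $F'$ on $\mathcal K$, every fixed interval $I\subset\mathcal K$ of length at least $t$ almost surely satisfies, for large $n$,
$$\operatorname{tr}1_I(S_0)\le C|I|. \tag{C.11}$$
We deduce that every $\chi$-sequence $B$ satisfies
$$\big[\|B-\Pi_KB\|_2\big]\le CK^{-1/4}. \tag{C.12}$$
In the eigenbasis of $S_0$, the entries $(i,j)$ removed by $\Pi_K$ fall into three groups. We bound the contribution of each to $\limsup_n\mathbb E\|B-\Pi_KB\|_2^2$.

- Entries with $|\Delta_{ij}|>\sqrt K\,t$ contribute at most $C/\sqrt K$, by (C.8).
- Rows whose eigenvalue lies in a window, within $\sqrt K\,t$ of an endpoint, contribute at most $C/\sqrt K$, by (C.11).
- Rows whose eigenvalue lies in no window contribute, for small $t$, at most $\limsup_n\mathbb E\|(1-\chi(S_0))B\|_2^2\le Ct$.

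**Step 4: Spreading over windows.** Let $I$ range over $K_0$-windows and $J$ over $K$-windows, for fixed $K_0,K\ge1$. Define
$$\Phi(x)^2:=\sum_J\max_I\|P_IxP_J\|_2^2.$$
For $x=a_1B_1\cdots B_{r-1}a_r$ with $2(r-1)<k$, and $\beta\le1$, we show that
$$[\Phi(x)]\le C\sqrt\beta. \tag{C.13}$$

Put $L:=1/\beta$. Enlarge each window $I$ by $Lt$ on both sides, and let $\widehat P_I$ be the spectral projection of $S$ on the enlarged interval. By (C.8),
$$\limsup_n\mathbb E\sum_I\|P_I(1-\widehat P_I)\|_2^2\le C/L,$$
and the same holds for the windows $J$. Decompose
$$P_IxP_J=P_I(1-\widehat P_I)xP_J+P_I\widehat P_Ix(1-\widehat P_J)P_J+P_I\widehat P_Ix\widehat P_JP_J.$$
Bounding the maximum over $I$ by the sum in the first term, we get
$$[\Phi(x)]\le CL^{-1/2}+[\widehat\Phi(x)],\qquad\widehat\Phi(x)^2:=\sum_J\max_I\|\widehat P_Ix\widehat P_J\|_2^2.$$

For small $t$ the enlarged windows lie in $\mathcal O$. Since $F$ has no atoms there, $\widehat P_I$ represents the indicator of the enlarged window in $\mathcal A$. Each point lies in at most $2L+2$ enlarged $K$-windows. In $\mathcal Q$, let $x^\circ$ be $x$ with every $a_i$ replaced by $a_i-\mathcal Ea_i$, so that $\|x-x^\circ\|_2\le C\beta$. Then
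$$\lim_{\mathcal U}\widehat\Phi(x)\le\sqrt{2L+2}\,\Big\{C\beta+\Big(\int_{\mathcal O}\max_I\mathcal E(x^{\circ*}\widehat P_Ix^\circ)\,dF\Big)^{1/2}\Big\}.$$
By (C.10), the integral has a nonrandom bound that does not depend on $\mathcal U$ and tends to zero with $t$. The resulting bound therefore holds almost surely for $\limsup_n\widehat\Phi(x)$. Fatou's lemma gives (C.13). The same proof applies to the adjoint of a product of this form.

**Step 5: Noisy copies.** Fix $\kappa\in(0,1)$, to be chosen in Step 6. By (C.12), choose $K_0$ with $[\|B_k-\Pi_{K_0}B_k\|_2]\le\varepsilon/3$.

For $i<k$ and numbers $K_i\ge1$ chosen below, define
$$\widehat B_i:=\Pi_{K_i}B_i+Z_i.$$
In the eigenbasis of $S_0$, the matrix $Z_i$ is block diagonal with respect to the $K_i$-windows. Given $X$, all entries in the blocks of all the $Z_i$ are independent centered complex normal variables with variance $1/(\kappa tp)$. By (C.11) and the standard norm bound for Gaussian matrices, $\|Z_i\|\le C\sqrt{K_i/\kappa}$ with probability tending to one.

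Suppose $x$ and $y$ depend only on $X$ and the other noise matrices. Integrating over $Z_i$ and using (C.11) gives
$$\begin{aligned}\mathbb E_{Z_i}\|\Pi_{K_0}(xZ_iy)\|_2^2&=\frac1{\kappa t}\sum_{I,J}\|P_IxP_J\|_2^2\,\|P_JyP_I\|_2^2\\&\le\frac{CK_i}\kappa\min\big\{\|y\|^2\Phi(x)^2,\ \|x\|^2\Phi(y^*)^2\big\},\end{aligned} \tag{C.14}$$
where $\Phi$ is defined with $K=K_i$.

Let $w:=a_1B_1\cdots B_{k-1}a_k$ and $i_0:=\lceil(k-1)/2\rceil$. Replace the $B_i$ in $w$ by $\widehat B_i$ one at a time, first for $i=i_0,i_0-1,\dots,1$ and then for $i=i_0+1,\dots,k-1$.

When $B_i$ is replaced, write the current product as $xB_iy$. In the first phase, $x$ contains no noisy copy and has fewer than $k/2$ factors $B_j$. In the second phase, the same is true of $y$. So (C.13) applies to $x$ or to $y^*$.

Let $N_i$ be the product of $1+C\sqrt{K_j/\kappa}$ over the indices $j$ already replaced. By (C.12)–(C.14),
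$$\big[\|\Pi_{K_0}(x(\widehat B_i-B_i)y)\|_2\big]\le CN_i\big(K_i^{-1/4}+\sqrt{K_i\beta/\kappa}\big).$$
Choose the $K_i$ large, in the order of replacement, and then choose $\beta$ small, so that these bounds sum to at most $\varepsilon/3$. None of these choices depends on the particular $a_i$ or $B_i$.

Finally, replace each $a_i(S)$ by $a_i(S_0)$. By (C.1), this costs nothing as $t\to0$. Let $M$ be the $\|\cdot\|_2$-projection of
$$\Pi_{K_0}\big(a_1(S_0)\widehat B_1\cdots\widehat B_{k-1}a_k(S_0)\big)$$
onto the operator-norm unit ball. That ball is convex and contains $\Pi_{K_0}w$, so $[\|M-\Pi_{K_0}w\|_2]\le\varepsilon/3$. Since $\operatorname{tr}(w\,\Pi_{K_0}B_k)=\operatorname{tr}((\Pi_{K_0}w)B_k)$, we conclude that
$$\big[|\operatorname{tr}(wB_k)-\operatorname{tr}(MB_k)|\big]\le2\varepsilon/3. \tag{C.15}$$
The matrix $M$ is a function of $X_0$ and $\mathcal W:=(\widehat B_1,\dots,\widehat B_{k-1})$.

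**Step 6: Redrawing the last rows.** The noisy copies carry little information about $\Xi$. The conditional mutual information is at most the expected Kullback–Leibler divergence of the law of $\mathcal W$ given $X$ from the law of the pure noise given $X_0$. Hence
$$I(\Xi;\mathcal W\mid X_0)\le\kappa tp\sum_{i<k}\mathbb E\|\Pi_{K_i}B_i\|_{\rm F}^2\le k\kappa tp^2.$$
This bound does not involve the $K_i$.

Marton's (1996) inequality states that any law $\mu$ on $\mathbb R^N$ can be coupled with a product law $\pi$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\mu\|\pi)/(2N)}$. The coupling consists of successive maximal couplings, so it can be chosen measurably.

Apply it, with $N=mp$, to the law of $\Xi$ given $(X_0,\mathcal W)$ and the unconditional law of $\Xi$. We obtain a matrix $\Xi_1$ that has the law of $\Xi$ and is independent of $(X_0,\mathcal W)$. For large $n$, it differs from $\Xi$ in an expected fraction of entries at most $C\sqrt\kappa$. Both matrices have the original marginal distributions, so for every $R$,
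$$\frac{\mathbb E\|\Xi-\Xi_1\|_{\rm F}^2}{mp}\le4\,\mathbb E[X_{11}^2;|X_{11}|>R]+CR^2\sqrt\kappa.$$
Let $e(\kappa)$ be the right side at $R=\kappa^{-1/8}$. It tends to zero with $\kappa$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|S-S_1\|_1\le\frac{\overline h}{np}\,\mathbb E\Big(\|\Xi-\Xi_1\|_{\rm F}\big(\|\Xi\|_{\rm F}+\|\Xi_1\|_{\rm F}\big)\Big)\le2\overline h\sqrt{e(\kappa)}\,t.$$
By Lemma C.2, $\limsup_n\mathbb E|\operatorname{tr}(MB_k)|\le\varepsilon/3$ once $\kappa$ is small. This choice of $\kappa$ does not depend on $t$, the $K_i$ or $\beta$, so it can be made before Step 5. Combining with (C.15) proves the Claim, and with it Proposition C.1. ∎

## D Proofs of the Results in Section 4

**Proof of Theorem 4.1.** Conditionally on the data, the simulated sample satisfies Assumptions 1–3. So the conclusion of Theorem 3.1 holds almost surely for both samples.

Suppose (a) fails along a subsequence, at matrices $D_n$. Pass to a further subsequence on which the pairs $(\lambda_i,d_i)$ have a limit law $\nu$. The lists $(\lambda_i)$ and $(\lambda_i^\sharp)$ are sorted and have the same limit law, so $p^{-1}\sum_i\min(1,|\lambda_i-\lambda_i^\sharp|)\to0$. The pairs $(\lambda_i^\sharp,d_i)$ therefore also have limit law $\nu$. By Theorem 3.1, every word has the same limiting trace in both samples. This contradicts trace continuity and proves (a). The excess loss in (b) is at most twice the supremum in (a).

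For (c), let $\mathcal V$ be the set of laws on $[0,\infty)\times[\underline h,\overline h]$ whose first marginal is $F$ and whose second coordinate is almost surely constant on the event that the first is zero. Every subsequential limit law of the pairs $(\lambda_i,d_i)$ lies in $\mathcal V$. By Theorem 3.1 and trace continuity, the corresponding loss converges to a number $\ell(\nu)$ determined by $\mathcal L$, $c$, $H$ and $\nu$.

Conversely, every $\nu\in\mathcal V$ arises along the full sequence. Draw independent $\xi_i$ uniform on $((i-1)/p,i/p)$, and draw $d_i$ from the conditional law of $\nu$ at $F^{-1}(\xi_i)$. By Hoeffding's inequality, the pairs $(F^{-1}(\xi_i),d_i)$ almost surely have limit law $\nu$. Fix such a draw. Making the first $(p-n)^+$ values $d_i$ equal requires changing only $o(p)$ of them. Replacing the sorted list $F^{-1}(\xi_i)$ by $\lambda_i$ does not change the limit.

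It follows that the FSOPT loss converges to $\inf_{\nu\in\mathcal V}\ell(\nu)$. ∎

**Proof of Corollary 4.1.** By Proposition 3.1(b), a nonrandom compact subinterval of $(0,\infty)$ eventually contains the spectra of both $\Sigma$ and $\Sigma^\sharp$. By Section 2.2 and Proposition 2.1, it then contains the entries of both unrestricted minimizers. Apply Theorem 4.1 with this interval. ∎

**Proof of Proposition 4.1.** Work in $\mathcal Q$ for an arbitrary $\mathcal U$. Put $\widetilde S:=UD_nU'$ and $g:=\mathcal E\Sigma^{1/2}$. Proposition C.1 with $k=1$ gives
$$\|\Sigma^{1/2}-\widetilde S^{1/2}\|_2^2=\|\Sigma^{1/2}-g\|_2^2+\|g-\widetilde S^{1/2}\|_2^2.$$
The element $g^2\in\mathcal A$ takes values in $[\underline h,\overline h]$, so it is represented by matrices $UDU'$ with $D\in\mathcal D$. Optimality for the substitute loss therefore forces $\widetilde S=g^2$.

The Bures–Wasserstein loss of $s^2g^2$, for $s>0$, is
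$$\langle\Sigma\rangle+s^2\langle g^2\rangle-2s\langle|\Sigma^{1/2}g|\rangle.$$
Suppose the excess Bures–Wasserstein loss vanishes along $\mathcal U$. By Proposition 2.1 the bounds in $\mathcal D$ do not affect the minimum, so $s=1$ minimizes this expression. Hence $\langle|\Sigma^{1/2}g|\rangle=\langle g^2\rangle=\langle\Sigma^{1/2}g\rangle$. This forces $\Sigma^{1/2}g\ge0$. So $g$ commutes with $\Sigma$ and is central in $\mathcal N$.

We may identify $\mathcal N$ using normal data. It is then the free product of the algebras generated by $\Sigma$ and by $W=X'X/n$. The first is nontrivial, and the second is diffuse because $c\le1$. Such a free product has trivial center (Ueda, 2011). Thus $g$ is constant. But
$$\langle gS\rangle=\langle\Sigma^{1/2}S\rangle=\int s^{3/2}dH>\int s^{1/2}dH\int s\,dH=\langle g\rangle\langle S\rangle,$$
a contradiction. The excess loss therefore has a positive limit along every $\mathcal U$, so its lower limit is positive. ∎
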